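# Limit Theorems for Two-Timescale Stochastic Approximation with Discontinuous Updates and Markovian Noise: Theory and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Signum, normalized SGD with momentum and Muon are instances of two-timescale stochastic approximation (TTSA) whose slow update is discontinuous at the root. Existing central limit theorems (CLTs) for TTSA therefore do not apply to them. We determine the limit laws of TTSA under controlled Markovian noise when the slow direction is an arbitrary subgradient of an arbitrary norm. With slow and fast step sizes $\beta_n\propto n^{-b}$ and $\gamma_n\propto n^{-a}$, the error has order $\beta_n^{1/2}\gamma_n^{-1/4}$ instead of the classical $\beta_n^{1/2}$. For $3a/2<b<5a/2$ the limit is Gaussian, with an explicit covariance. On the line $b=3a/2$, which contains the standard schedule $(a,b)=(1/2,3/4)$, the limit is the invariant law of a singular diffusion and has tails $e^{-\Theta(r^3)}$. We also prove a $\sqrt n$-CLT for averaged iterates and show that every norm strictly loses efficiency. Finally, we show that a more efficient sampler can make Signum worse by an arbitrarily large factor.

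## 1 INTRODUCTION

TTSA moves a parameter $x_n\in\mathbb R^{d_1}$ slowly while an auxiliary variable $y_n\in\mathbb R^{d_2}$ tracks it. Hu, Doshi and Eun (2024) gave a CLT for TTSA with smooth fields and controlled Markovian noise. They deduced that a more efficient sampler never increases the limiting covariance.

Their work leaves two related questions. First, they observe that set-valued TTSA has an almost sure convergence theory but no CLT. Second, they name signSGD and normalized SGD among the methods that benefit from efficient sampling, although these methods violate their smoothness assumption.

We answer both questions for the recursion
$$
\begin{cases}
x_{n+1}=x_n-\beta_n\varphi_n,\qquad \varphi_n\in\partial N(A\tilde y_n),\\
y_{n+1}=y_n+\gamma_n h(x_n,y_n,\xi_{n+1}).
\end{cases}\tag{1}
$$
Here $N$ is any norm on $\mathbb R^{d_1}$, $A$ is a matrix, and $\tilde y_n=y_n+\theta_n(y_{n+1}-y_n)$. The choice of subgradient may depend on the whole past.

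The main example is the **momentum form**: $A=I$ and $h=g(x,\xi)-y$, where $g$ is a stochastic gradient of an objective $f$ and the law of the samples does not depend on $y$. The $\ell_1$, Euclidean and nuclear norms give, respectively, Signum (Bernstein et al., 2018), normalized SGD with momentum (Cutkosky and Mehta, 2020), and Muon with the exact polar factor (Jordan et al., 2024). Ordinary momentum has $\theta_n=1$ and Nesterov momentum has $\theta_n=2-\gamma_n$.

Two features make (1) difficult. The argument $A\tilde y_n$ converges to the point where $\partial N$ is most singular, so there is nothing to linearize. Also, the noise takes finitely many values, so $y_n$ need not have a density that would smooth the singularity.

| Work | Timescales | Field at the root | Result |
|---|---|---|---|
| Mokkadem and Pelletier (2006) | two | smooth | CLT, averaging |
| Hu et al. (2024) | two | smooth | CLT with controlled Markovian noise |
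| Yaji and Bhatnagar (2020) | two | set-valued | a.s. convergence |
| Nguyen and Yin (2021) | one | set-valued | stochastic differential inclusion limit |
| This work | two | subdifferential of a norm | Gaussian and non-Gaussian limits, averaging |

*Table 1: The closest asymptotic results.*

### 1.1 Related Works

**Smooth TTSA:** The CLTs of Konda and Tsitsiklis (2004), Mokkadem and Pelletier (2006) and Hu et al. (2024) rest on a linear approximation at the root. So do the functional CLTs of Han et al. (2024). An and Huo (2026) show that an averaged Adam-type method retains the covariance of averaged SGD, which Theorem 2.4 rules out for (1).

**Nonsmooth recursions:** Yaji and Bhatnagar (2020) prove convergence for two-timescale inclusions. Lai et al. (2026) prove convergence of Muon when its momentum factor tends to one. On a single timescale, Nguyen and Yin (2021) characterize fluctuations through a stochastic differential inclusion, and Davis et al. (2024) obtain asymptotic normality along an active manifold. Both work at the classical scales.

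**Smoothing by noise:** It is classical that noise can linearize a discontinuity (Zames and Shneydor, 1976). For optimizers, the effect appears in the SDE model of signSGD of Compagnoni et al. (2025). It also appears in the high-dimensional analysis of Muon at fixed momentum by Paquette et al. (2026), whose drift grows like the square root of the effective batch size. Our factor $\gamma_n^{-1/2}$ has the same origin. Neither paper gives limit laws for decreasing step sizes.

### 1.2 Our Contributions

To our knowledge, we give the first limit laws for (1). They consist of a CLT at a new scale (Theorem 2.2), a non-Gaussian limit at the standard schedule (Theorem 2.3), and a CLT for averages with a strict efficiency loss (Theorem 2.4). Section 3 shows which part of efficiency ordering survives for Signum.

We use the Poisson decomposition of Markovian noise (Benveniste et al., 1990) and perturbed test functions (Papanicolaou et al., 1977). The new ingredients are a small-ball estimate at the scale of a single step, a class of correctors closed under iteration, and an irreducibility argument based on convexity.

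**Notations.** We write $z=(x,y)$ and $\langle x\rangle=1+|x|$. A ball is $\mathbb B(w,r)$, a Gaussian law is $\mathcal N$, and $>_L$ is the strict Loewner order. The constants $c,C>0$ may change from line to line, and $\lesssim$ hides such a constant.

## 2 MAIN RESULTS

### 2.1 Key Assumptions and a.s. Convergence

**A1.** $\beta_n=\beta_0(n+1)^{-b}$ and $\gamma_n=\gamma_0(n+1)^{-a}$, with $\beta_0,\gamma_0>0$ and $0<3a/2\le b\le1$. The sequence $\theta_n$ is deterministic and bounded.

**A2.** The process $(z_n,\xi_n)$ is adapted to a filtration $(\mathcal F_n)$, $\xi_n$ lies in a finite set, and $\mathbb P(\xi_{n+1}=j\mid\mathcal F_n)=P_{\xi_nj}[z_n]$. Near a point $z^*$, the maps $h(\cdot,\xi)$ and $P[\cdot]$ are $C^2$. The kernel $P[z^*]$ is irreducible, with stationary law $\mu$.

**A3.** Let $\bar h(z)$ be the mean of $h(z,\cdot)$ under the stationary law of $P[z]$. Then $\bar h(z^*)=0$, $Ay^*=0$, and $Q=\nabla_y\bar h(z^*)$ is Hurwitz. With $\Lambda=-Q^{-1}\nabla_x\bar h(z^*)$, the matrix $H=A\Lambda$ is symmetric positive definite.

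**A4.** For the stationary chain with kernel $P[z^*]$, the matrix $U=\lim_s s^{-1}\operatorname{Cov}\sum_{n=1}^sh(z^*,\xi_n)$ is positive definite.

**A5.** The event $\mathcal E=\{z_n\to z^*\}$ has positive probability.

In the momentum form, $Q=-I$ and $H=\nabla^2f(x^*)$. Thus A3 holds at every nondegenerate local minimum. As in Hu et al. (2024), all limit laws are conditional on $\mathcal E$. The next lemma gives a simple case in which the conditioning is unnecessary.

**Lemma 2.1 (Almost Sure Convergence).** *Consider the momentum form under A1, driven by a fixed irreducible finite chain. Suppose that $f$ is strongly convex with Lipschitz gradient, and that $g(\cdot,\xi)-\nabla f$ is bounded, Lipschitz and has $\mu$-mean zero. Then $z_n\to(x^*,0)$ almost surely.*

### 2.2 Overview of the Analysis for $(x_n,y_n)$

Let $Z$ be the stationary solution of $dZ=QZ\,dt+U^{1/2}dW$. Its marginal law is $\nu=\mathcal N(0,V_y)$, where $QV_y+V_yQ^T+U=0$. By A3 the matrix $A$ is onto, so $\varphi(Y)=\nabla N(AY)$ is defined almost everywhere. Put
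$$
\Phi(v)=\mathbb E\,\nabla N(v+AZ_0),\qquad B=\nabla\Phi(0),\qquad
\Gamma=\int_{-\infty}^{\infty}\mathbb E[\varphi(Z_0)\varphi(Z_t)^T]\,dt .
$$
Lemma A.6 shows that $B$ and $\Gamma$ are symmetric positive definite. Define
$$
\alpha_n=\beta_n\gamma_n^{-1/2},\qquad \kappa_n=(\alpha_n/\gamma_n)^{1/2}=\beta_n^{1/2}\gamma_n^{-3/4}.
$$

The following heuristic explains these quantities. Take $z^*=0$. When $x$ is frozen, $y_n$ resembles $\Lambda x+\sqrt{\gamma_n}Z$. The mean slow step is then
$$-\beta_n\Phi(Hx/\sqrt{\gamma_n})\approx-\alpha_nBHx.$$
So the effective slow step size is $\alpha_n$, and the timescales separate only if $\kappa_n\to0$. This requires $b>3a/2$, which is stronger than the usual condition $b>a$.

### 2.3 Limit Theorems with Controlled Markovian Noise

All three theorems assume A1–A5.

**Theorem 2.2 (Central Limit Theorem).** *If $3a/2<b<5a/2$, then*
$$
\begin{pmatrix}\alpha_n^{-1/2}(x_n-x^*)\\ \gamma_n^{-1/2}(y_n-y^*)\end{pmatrix}
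\xrightarrow{d}\mathcal N\left(0,\begin{pmatrix}V_x&0\\0&V_y\end{pmatrix}\right),
\qquad BHV_x+V_xHB=\Gamma .
$$

The condition $b<5a/2$ is automatic when $a>2/5$. Unlike in smooth TTSA, the case $b=1$ needs no extra spectral condition.

**Theorem 2.3 (Critical Limit Law).** *Let $b=3a/2$, so that $\kappa_n=\kappa$ is constant. The equation*
$$
dX=-\kappa\varphi(Y)\,dt,\qquad dY=Q(Y-\kappa\Lambda X)\,dt+U^{1/2}dW\tag{2}
$$
*is weakly well posed and has a unique invariant law $\pi_\kappa$, and*
$$
\big(\alpha_n^{-1/2}(x_n-x^*),\ \gamma_n^{-1/2}(y_n-y^*)\big)\xrightarrow{d}\pi_\kappa .
$$
*For every $v\ne0$ there are $c,C>0$ such that, for all large $r$,*
$$
e^{-Cr^3}\le\pi_\kappa(|v\cdot X|>r)\le e^{-cr^3}.\tag{3}
$$
*In particular, no nonzero linear functional of the slow limit is Gaussian.*

The exponents $(1/2,3/4)$ of Cutkosky and Mehta (2020) lie on this line. With them, $n^{1/4}(x_n-x^*)$ has a non-Gaussian limit for Signum, normalized SGD and Muon, even on a quadratic with i.i.d. samples.

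**Theorem 2.4 (Averaging).** *If $a>1/2$ and $b>3a/2$, then*
$$
n^{-1/2}\sum_{k\le n}(x_k-x^*)\xrightarrow{d}\mathcal N(0,\bar V),\qquad \bar V=H^{-1}B^{-1}\Gamma B^{-1}H^{-1}.
$$
*Moreover, $\bar V>_LH^{-1}U_xH^{-1}$, where $U_x=AQ^{-1}UQ^{-T}A^T$.*

In the momentum form the lower bound is $H^{-1}UH^{-1}$, the covariance of averaged SGD. Every norm therefore loses efficiency in every direction.

## 3 APPLICATIONS

### 3.1 Performance Ordering for Signum

Write $\sigma_i^2=U_{ii}$, $\rho_{ij}=U_{ij}/(\sigma_i\sigma_j)$ and $\psi(\rho)=\int_0^\rho u^{-1}\arcsin u\,du$. The next result combines our theorems with the arcsine law for clipped Gaussian noise (Van Vleck and Middleton, 1966).

**Proposition 3.1.** *For Signum,*
$$
B=\operatorname{diag}\Big(\frac{2}{\sigma_i\sqrt\pi}\Big),\qquad \Gamma_{ij}=\frac4\pi\psi(\rho_{ij}),\qquad (H\bar VH)_{ij}=\sigma_i\sigma_j\psi(\rho_{ij}),
$$
*and $\operatorname{tr}(HV_x)=\tfrac12\sqrt\pi\,\ln2\sum_i\sigma_i$.*

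In one dimension, averaging Signum gives $\psi(1)=\frac\pi2\ln2\approx1.089$ times the variance of averaged SGD.

Following Hu et al. (2024), call a chain *more efficient* than another with the same stationary law if its sampling covariance is Loewner-smaller or equal for every test function. By Proposition 3.1, such a chain never increases the mean $\frac12\operatorname{tr}(HV_x)$ of the limiting excess loss. The covariance ordering, however, fails even in trace.

**Proposition 3.2.** *For Signum on two-dimensional quadratics with four-state reversible chains:*

*(i) Passing to a more efficient chain can multiply $\operatorname{tr}V_x$ by an arbitrarily large factor.*

*(ii) Passing to a more efficient chain can strictly increase $\operatorname{tr}\bar V$.*

This does not contradict the ordering theorem of Hu et al. (2024). It shows that their smoothness assumption cannot be dropped.

### 3.2 Bilevel and Minimax Algorithms

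Take a smooth TTSA with slow field $h_1(x,w,\xi)$ and fast field $h_2(x,w,\xi)$, and write $Q_{ij}$ for its mean Jacobian blocks. Suppose $Q_{22}$ is Hurwitz and $K_x=Q_{11}-Q_{12}Q_{22}^{-1}Q_{21}$ is symmetric negative definite. The latter holds when the reduced field is the negative gradient of an outer objective with a nondegenerate minimum.

Its signed, normalized or orthogonalized momentum version is (1) with
$$y=(w,u),\qquad h=(h_2,\,-h_1-u),\qquad A=[0\ \ I].$$
Block inversion gives $H=-K_x$, and $AQ^{-1}h=h_1-Q_{12}Q_{22}^{-1}h_2$ at the root. Thus A3 holds, and $U_x$ is the matrix of the same name in Hu et al. (2024). Assumption A4 asks that the joint sampling covariance of $(h_1,h_2)$ be nonsingular.

## 4 CONCLUSION

A subgradient-of-norm update changes the convergence rate of TTSA, the condition for timescale separation, and the effect of the sampler. At the standard schedule it also destroys asymptotic normality. Our theorems do not cover $b<3a/2$, $b\ge5a/2$, averaging on the critical line, or singular $U$, which includes shuffling.

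# Supplementary Materials

We take $z^*=0$ and write $d=d_2$. Standard facts (F1)–(F5) are stated in Appendix A.6.

## A.1 Localization and Proof of Lemma 2.1

### A.1.1 Localization

Fix a small $\eta>0$. On a sufficiently small closed ball $O$ around $0$,
$$\bar h(z)=Q(y-\Lambda x)+h_0(z),$$
where $h_0$ is $\eta$-Lipschitz and $|h_0(z)|\lesssim|z|^2$. Let $\Pi$ be the projection onto $O$. Replace $P[z]$ by $P[\Pi z]$, and $h(z,\xi)$ by
$$Q(y-\Lambda x)+h_0(\Pi z)+(h-\bar h)(\Pi z,\xi).$$
Nothing changes on $O$, and the two bounds on the nonlinear part now hold globally.

Choose $\mathcal E_k\in\mathcal F_k$ with $\mathcal E_k\subset\{z_k\in O\}$ and $\mathbb P(\mathcal E_k\triangle\mathcal E)\to0$. On $\mathcal E_k$, follow the original process from time $k$ until it leaves $O$, and then continue with the modified dynamics. Under $\mathbb P(\cdot\mid\mathcal E_k)$ this is a modified recursion. It differs from the original with a probability that tends to zero as $k\to\infty$.

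Our limits do not depend on $k$. It therefore suffices to treat the modified recursion, started at a large time from a bounded state, without conditioning.

### A.1.2 Decomposition of Markovian Noise

By the contraction principle, $\bar h(x,\lambda(x))=0$ defines a Lipschitz map $\lambda$ with $|\lambda(x)-\Lambda x|\lesssim\eta|x|$. For $e_n=y_n-\lambda(x_n)$ we have $\bar h(z_n)=Qe_n+O(\eta|e_n|)$.

Choose a Euclidean norm $|\cdot|_*$ with $|I+\gamma Q|_*\le1-2c\gamma$ for small $\gamma$. Then $|e_{n+1}|_*\le(1-c\gamma_n)|e_n|_*+C\gamma_n$. Hence $e_n$ is deterministically bounded and $|z_{n+1}-z_n|\lesssim\gamma_n$.

The Poisson equation $m-Pm=h-\bar h$ has a bounded solution that is Lipschitz in $z$. Put
$$M_{n+1}=m(z_n,\xi_{n+1})-Pm(z_n,\xi_n),\qquad \hat y_n=y_n+\gamma_nPm(z_n,\xi_n).$$
The $M_n$ are bounded martingale differences, and
$$\hat y_{n+1}=\hat y_n+\gamma_n(\bar h(z_n)+M_{n+1})+O(\gamma_n^2).\tag{4}$$

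The conditional covariance of $M_{n+1}$ has the form $\Sigma(z_n,\xi_n)$, with $\Sigma$ Lipschitz in $z$. The $\mu$-mean of $\Sigma(0,\cdot)$ is $U$. Solving $S-P[0]S=\Sigma(0,\cdot)-U$ gives
$$\mathbb E[M_{n+1}M_{n+1}^T+S(\xi_{n+1})-S(\xi_n)\mid\mathcal F_n]=U+O(|z_n|).\tag{5}$$

### A.1.3 A First Bound

**Lemma A.1.** *The sequence $z_n$ is deterministically bounded, and $\sup_n\mathbb E\exp(c|z_n|/\sqrt{\gamma_n})<\infty$ for some $c>0$.*

*Proof.* Let $\zeta_{n+1}=(I+\gamma_nQ)\zeta_n+\gamma_nM_{n+1}$, started at zero. By Azuma's inequality, its sub-Gaussian norm is $O(\sqrt{\gamma_n})$. By (4) and $\beta_n\lesssim\gamma_n^{3/2}$, the difference $D_n=\hat y_n-\lambda(x_n)-\zeta_n$ satisfies
$$|D_{n+1}|_*\le(1-c\gamma_n)|D_n|_*+C\gamma_n(|\zeta_n|+\sqrt{\gamma_n}).$$
So $D_n$, and hence $e_n$, also has sub-Gaussian norm $O(\sqrt{\gamma_n})$.

Put $r_n=(x_n^THx_n)^{1/2}$. Since $|A\tilde y_n-Hx_n|\lesssim\eta|x_n|+|e_n|+\gamma_n$, (F1) gives
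$$r_{n+1}^2\le r_n^2-c\beta_nr_n+C\beta_n(|e_n|+\gamma_n).\tag{6}$$
Thus $r_{n+1}\le r_n-c\beta_n$ whenever $r_n\ge C_1(|e_n|+\gamma_n)$. Also $|r_{n+1}-r_n|\lesssim\beta_n$ always. In particular, $r_n\le\bar r$ for a constant $\bar r$.

Fix $n$ and a constant $J>1$, and put $s=\sqrt{\gamma_n}$. For $n/J\le k<n$,
$$e^{r_{k+1}/s}\le e^{-c\beta_k/s}e^{r_k/s}+C(\beta_k/s)e^{C_1(|e_k|+\gamma_k)/s}.$$
The last exponential has bounded mean. Therefore
$$\mathbb Ee^{r_n/s}\le\exp\Big(\Big(\bar r-c\sum_{n/J\le k<n}\beta_k\Big)\Big/s\Big)+C_J.$$
Since $b\le1$, a large fixed $J$ makes the exponent negative. Together with $|z_n|\lesssim r_n+|e_n|$, this proves the lemma. ∎

*Proof of Lemma 2.1.* Condition on the state at a large time. The arguments of A.1.2 and Lemma A.1 apply without localization, with $\lambda=\nabla f$ and $r=(f-f(x^*))^{1/2}$. This $r$ is Lipschitz and comparable to both $|x-x^*|$ and $|\nabla f|$. Inequality (6) follows from the descent lemma and (F1). Borel–Cantelli finishes the proof. ∎

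### A.1.4 Rescaling

Define $X_n=x_n/\sqrt{\alpha_n}$, $Y_n=\hat y_n/\sqrt{\gamma_n}$ and $K_n=(1+|Y_n|+\kappa_n|X_n|)^2$. Both $y_n/\sqrt{\gamma_n}$ and $\tilde y_n/\sqrt{\gamma_n}$ equal $Y_n+O(\sqrt{\gamma_n})$. We often drop the index on step sizes. Since $1/n\lesssim\beta_n\lesssim\gamma_n^{3/2}$,
$$
\begin{aligned}
X_{n+1}-X_n&=-\kappa\gamma\varphi_n+O(\langle X_n\rangle/n),\\
Y_{n+1}-Y_n&=\gamma Q(Y_n-\kappa\Lambda X_n)+\sqrt\gamma M_{n+1}+O(\gamma^{3/2}K_n).
\end{aligned}\tag{7}
$$
Because $z_n$ is bounded, these increments are deterministically $O(\kappa\gamma)$ and $O(\sqrt\gamma)$, respectively.

## A.2 Proof of Theorem 2.2

Write $u_n\prec v_n$, or $u_n=O_\prec(v_n)$, if $\mathbb P(|u_n|>n^\varepsilon v_n)=O(n^{-D})$ for all $\varepsilon,D>0$. For deterministic quantities this means $|u_n|\le n^{o(1)}v_n$.

By Lemma A.1, $K_n\le\log^4n$ outside an event of probability $O(n^{-D})$ for every $D$. Every variable below is bounded by a fixed power of $n$, so such events are negligible in expectations.

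### A.2.1 A One-Step Expansion

Let $\varphi^\delta$ be the mollification of $\varphi$ at scale $\delta$ by a fixed smooth even density supported in the unit ball. It is odd and bounded. Put
$$L_0=QY\cdot\nabla_Y+\tfrac12U:\nabla_Y^2,\qquad L_1=-\varphi^\delta(Y)\cdot\nabla_X-Q\Lambda X\cdot\nabla_Y,\qquad L=L_0+\kappa L_1.$$
For a smooth $F(X,Y)$, define
$$\hat F_n=F(X_n,Y_n)+\tfrac12\gamma_n\nabla_Y^2F(X_n,Y_n):S(\xi_n).$$
Let $[G]$ denote the supremum of $|G|$ over $|X-X_n|\le C\kappa\gamma$ and $|Y-Y_n|\le C\sqrt\gamma$.

**Lemma A.2.** *There are bounded martingale differences $M'_n$ such that, with derivatives evaluated at $(X_n,Y_n)$,*
$$\hat F_{n+1}-\hat F_n=\gamma LF+\sqrt\gamma\,\nabla_YF\cdot M_{n+1}+\tfrac12\gamma\nabla_Y^2F:M'_{n+1}+\mathrm{Err}_n,$$
*where*
$$
\begin{aligned}
|\mathrm{Err}_n|\lesssim{}&\big(\kappa\gamma|\varphi_n-\varphi^\delta(Y_n)|+\langle X_n\rangle/n\big)|\nabla_XF|+\gamma^{3/2}K_n\sum_{j=1}^3[\nabla_Y^jF]\\
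&+\kappa\gamma^{3/2}\big([\nabla_X^2F]+[\nabla_X\nabla_YF]+[\nabla_X\nabla_Y^2F]\big).
\end{aligned}
$$

*Proof.* Expand $F$ to first order in $X$ and second order in $Y$, using (7). The outer square of the $Y$-increment is $\gamma M_{n+1}M_{n+1}^T+O(\gamma^{3/2}K_n)$. The correction in $\hat F$ contributes $\frac12\gamma\nabla_Y^2F:(S(\xi_{n+1})-S(\xi_n))$, up to the stated errors. Let $M'_{n+1}$ be the matrix inside (5) minus its conditional mean, and use $|z_n|\lesssim\sqrt\gamma K_n$. ∎

### A.2.2 A Small-Ball Estimate

The next lemma substitutes for a density of $Y_n$.

**Lemma A.3.** *For every $l\ge0$, uniformly in $w\in\mathbb R^d$,*
$$\mathbb E\big[\langle X_n\rangle^l\mathbf 1\{|Y_n-w|\le\sqrt{\gamma_n}\}\big]\prec\gamma_n^{d/2}\,\mathbb E\langle X_n\rangle^l.$$

*Proof.* Fix $0<\varepsilon<a/2$ and put $\varrho=d/2-\varepsilon$. Consider
$$F_\tau(Y)=\tau^{-\varrho}\Big(1+\frac q{2J+2}\Big)^{-J},\qquad q=\frac{|U^{-1/2}(Y-w)|^2}{\tau}.$$
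With $t=q/(2J+2+q)$, differentiation gives
$$
\frac\tau F\Big(\partial_\tau-\tfrac12U:\nabla^2\Big)F=-\varrho+\frac{dJ(1-t)}{2J+2}+Jt^2\ge-\varrho+\frac{dJ}{2J+2}-\frac{d^2}{16J}.
$$
Fix $J$ so large that the right side is positive. We also have $|\partial_\tau^i\nabla^jF|\lesssim\tau^{-i-j/2}F$. In particular, for $\tau\ge\gamma$, a displacement of $Y$ by $O(\sqrt\gamma)$ changes $F$ by a bounded factor.

Choose $n_1$ with $\sum_{k=n_1}^{n-1}\gamma_k\asymp n^{-\varepsilon}$, so that $n_1\sim n$. For $n_1\le k\le n$, put $\tau_k=n^\varepsilon\gamma_n+\sum_{j=k}^{n-1}\gamma_j$ and form $\hat F_k$ from $F_{\tau_k}$. Then $\hat F_k\asymp F_{\tau_k}(Y_k)$. Lemma A.2 and a Taylor expansion in $\tau$ give
$$
\mathbb E[\hat F_{k+1}-\hat F_k\mid\mathcal F_k]\le\frac{\gamma_kF_{\tau_k}(Y_k)}{\tau_k}\Big(-c+CK_k\big(\sqrt{\tau_k}+\sqrt{\gamma_k/\tau_k}\big)\Big).
$$
Both square roots are $O(n^{-\varepsilon/2})$. The right side is therefore negative outside a negligible event.

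Multiply by $\langle X_{n_1}\rangle^l$, which is comparable to $\langle X_n\rangle^l$, and sum the expectations. We have $\hat F_{n_1}\lesssim n^{\varepsilon\varrho}$, while $\hat F_n\gtrsim(n^\varepsilon\gamma_n)^{-\varrho}$ on the event in the lemma. This gives the bound $C(n^{2\varepsilon}\gamma_n)^\varrho\,\mathbb E\langle X_n\rangle^l$, and $\varepsilon$ is arbitrary. ∎

Let $G\ge0$ be bounded by a polynomial in $n$ and $|Y|$. Integrating the lemma in $w$ yields, for every $D$,
$$
\mathbb E[\langle X_n\rangle^lG(Y_n)]\prec\mathbb E\langle X_n\rangle^l\Big(n^{-D}+\int_{|w|\le\log^3n}\sup_{\mathbb B(w,\sqrt{\gamma_n})}G\ dw\Big).\tag{8}
$$

**Lemma A.4.** *Let $\omega_\delta(Y)$ be the diameter of $\bigcup_{|Y'-Y|\le\delta}\partial N(AY')$. Then $\int_{\mathbb B(w,1)}\omega_\delta\lesssim\delta$, uniformly in $w$. Consequently, if $\delta\gtrsim\sqrt{\gamma_n}$,*
$$\mathbb E\big[\langle X_n\rangle^l|\varphi_n-\varphi^\delta(Y_n)|\big]\prec\delta\,\mathbb E\langle X_n\rangle^l.\tag{9}$$

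*Proof.* Since $\omega_\delta$ is bounded, we may take $\delta\le1$. Put $N_A=N\circ A$, and let $\mathcal M$ denote averaging over balls of radius $2\delta$. Take $p\in\partial N_A(Y)$ and $p'\in\partial N_A(Y')$ with $|Y'-Y|\le\delta$. By convexity,
$$N_A(u)-N_A(Y)-p\cdot(u-Y)\ge\big((p'-p)\cdot(u-Y')\big)_+.$$
Average over $u\in\mathbb B(Y,2\delta)$. Since $A^T$ is injective, this gives $\delta\omega_\delta\lesssim\mathcal MN_A-N_A$.

Integrate against a smooth cutoff $\zeta\ge\mathbf 1_{\mathbb B(w,1)}$. The right side becomes $\int(\mathcal M\zeta-\zeta)(N_A-N_A(w))=O(\delta^2)$.

Finally, $|\varphi_n-\varphi^\delta(Y_n)|\le\omega_{C\delta}(Y_n)$, because $\partial N$ is invariant under positive scaling. Now apply (8). ∎

### A.2.3 Correctors

Let $T_t$ be the semigroup of $Z$. Put $RF=\int_0^\infty(T_tF-\nu F)\,dt$, so that $L_0RF=\nu F-F$. Both $R$ and $\nu$ act on the variable $Y$ only.

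A family $F=F^\delta$, $0<\delta<1/2$, of smooth functions of $Y$ has **order $k$** if for every $j\ge0$ there is a $C$ such that, for all $w$ and $\delta$,
$$
\sup_{\mathbb B(w,1)}|\nabla^jF|+\int_{\mathbb B(w,1)}|\nabla^{j+1}F|\le C\big(\langle w\rangle\log(2/\delta)\big)^C\delta^{-(j-k)_+}.
$$
For $j\ge1$ we have $|\nabla^j\varphi^\delta|\lesssim\delta^{-j}\omega_\delta$, so $\varphi^\delta$ has order $0$. By Leibniz's rule, products of order-$0$ families have order $0$. For $k\ge1$, an order-$k$ family and its gradient both have order $k-1$.

**Lemma A.5.** *If $F$ has order $0$, then $RF$ has order $2$.*

*Proof.* We have $T_tF(Y)=\mathbb EF(e^{tQ}Y+G_t)$, where $G_t$ is Gaussian with covariance comparable to $(t\wedge1)I$.

For $t\ge1$, put all derivatives on the Gaussian density. Then $T_tF-\nu F$ and its derivatives decay exponentially in $t$, with the permitted polynomial and logarithmic factors.

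For $t\le1$, moving $i$ derivatives onto the density costs $t^{-i/2}$ in either local norm. For $j\le1$ this gives the integrable bound $t^{-j/2}$. For $j\ge2$, moving either two derivatives or none gives $\min(t^{-1}\delta^{2-j},\delta^{-j})$. The integral of this minimum is $O(\delta^{2-j}\log(2/\delta))$. ∎

Let $\mathcal P_k$ consist of finite sums of monomials in $X$ times order-$k$ families. Then $R:\mathcal P_0\to\mathcal P_2$ and $L_1:\mathcal P_2\to\mathcal P_0$, so these maps can be alternated indefinitely.

Take $\delta\asymp\sqrt{\gamma_n}$. Let $F=p(X)+\kappa_nG$ have degree at most $l$ in $X$, where $p$ has bounded coefficients and $G$ is a polynomial in $\kappa_n$ with coefficients in $\mathcal P_2$. Then
$$\mathbb E|\mathrm{Err}_n|\prec(\kappa\gamma^{3/2}+n^{-1})\,\mathbb E\langle X_n\rangle^l.\tag{10}$$
To see this, bound the subgradient term of Lemma A.2 by (9), and $[\nabla_Y^3G]$ by (8) and (F2). All other derivatives that occur are $O_\prec(\langle X_n\rangle^l)$. The change from $\kappa_n$ to $\kappa_{n+1}$ is absorbed in the $n^{-1}$ term.

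For a polynomial $p(X)$, define
$$\mathcal G_\delta p=\nu L_1RL_1p,\qquad \mathcal Gp=\tfrac12\Gamma:\nabla^2p-BHX\cdot\nabla p.$$

**Lemma A.6.** *The following hold.*

*(i) $B>_L0$, and $v\cdot\Phi(v)\ge c|v|^2/\langle v\rangle$.*

*(ii) $\mathcal G_\delta$ has the same form as $\mathcal G$, with coefficient matrices that differ by $O(\sqrt\delta)$.*

*(iii) With $\chi^\delta=R\varphi^\delta$, we have $\nu(\nabla\chi^\delta U(\nabla\chi^\delta)^T)\to\Gamma$. Moreover, $\Gamma>_LBU_xB$.*

*Proof.* (i) The map $\Phi$ is the gradient of a smooth even convex function. Its derivative is the convolution of the matrix measure $\nabla^2N\ge_L0$ with a positive Gaussian density. For $v\ne0$, the measure $v^T\nabla^2Nv$ is nonzero, since $t\mapsto N(tv)$ is not affine. Hence $B>_L0$. Monotonicity along rays then gives the lower bound.

(ii) The Gaussian Poincaré inequality gives exponential decay of $T_t-\nu$ on $L^2(\nu)$. It also gives $\|RF\|+\|\nabla RF\|\lesssim\|F\|$ in that space. By Lemma A.4, $\|\varphi^\delta-\varphi\|\lesssim\sqrt\delta$. Thus $\chi^\delta$ and its gradient converge at this rate to $\chi=R\varphi$ and its gradient.

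By definition, $\Gamma=\nu(\varphi\chi^T+\chi\varphi^T)$. The identity $\nabla T_tF=(T_t\nabla F)e^{tQ}$ gives $\nu\nabla\chi=-BAQ^{-1}$. Substitute these into
$$\mathcal G_\delta p=\nu(\varphi^\delta\cdot\nabla^2p\,\chi^\delta)+\nabla p\cdot(\nu\nabla\chi^\delta)Q\Lambda X.$$

(iii) The convergence follows from $\nu L_0(\chi^\delta(\chi^\delta)^T)=0$. Consequently,
$$\Gamma-BU_xB=\nu\big[(\nabla\chi-\nu\nabla\chi)U(\nabla\chi-\nu\nabla\chi)^T\big].$$
If this form vanishes at $v$, then $v\cdot\chi$ is affine. So $v\cdot\varphi=-L_0(v\cdot\chi)$ is linear and bounded, hence zero. This forces $Bv=0$, and therefore $v=0$. ∎

### A.2.4 Analysis of the Coupled Iterates

In each step, $k$ ranges over $[n/2,n]$ and $\delta$ is fixed on this window. Note that $n\alpha_n\gtrsim n^{a/2}$.

**Step 1: $\kappa_nX_n$ is polynomially small.** Take $\delta=n^{-\varepsilon_0}$, with $\varepsilon_0>0$ so small that $\kappa_k+\sqrt{\gamma_k}\le\delta^4$. Set
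$$\chi(v,Y)=R[\varphi^\delta(v+\cdot)](Y-v).$$
Its derivatives of order at most three are $O(\delta^{-3}\langle Y-v\rangle)$, and
$$(L_0-Qv\cdot\nabla_Y)\chi(v,Y)=-\varphi^\delta(Y)+\Phi(Av)+O(\delta).$$
Let $p=(1+X^THX)^l$ and $F=p-\kappa\nabla p\cdot\chi(\kappa\Lambda X,Y)$. Along the iterates,
$$LF=-\kappa\nabla p\cdot\Phi(\kappa HX)+O_\prec(\kappa\delta\langle X\rangle^{2l-1}).$$
By Lemma A.6(i), the first term is at most $-c\kappa^2|X|^2\langle X\rangle^{2l-2}/K_k$.

Put $u_k=\mathbb E\langle X_k\rangle^{2l}$, so that $\mathbb E\hat F_k\asymp u_k$. By Lemma A.2 and (9), the mean error, including the change in $\kappa$, is $O_\prec(\kappa\gamma\delta u_k^{1-1/(2l)}+u_k/n)$. Thus, for every small $\varepsilon>0$ and all large $n$,
$$
\begin{aligned}
\mathbb E\hat F_{k+1}-\mathbb E\hat F_k&\le-\alpha_kn^{-\varepsilon}u_k+\alpha_kn^\varepsilon(\delta/\kappa_k)u_k^{1-1/(2l)}\\
&\le-\tfrac12\alpha_kn^{-\varepsilon}u_k+C\alpha_kn^{4l\varepsilon}(\delta/\kappa_k)^{2l}.
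\end{aligned}
$$
The initial value is polynomially bounded, and it contracts over the window by a factor $\exp(-cn^{a/2-\varepsilon})$. Hence $u_n\prec(\delta/\kappa_n)^{2l}$ for every $l$. Markov's inequality gives
$$\kappa_n\langle X_n\rangle\prec n^{-\varepsilon_0}.\tag{11}$$

**Step 2: moments of $X_n$.** Now take $\delta=\sqrt{\gamma_n}$. For a polynomial $p$ of degree at most $l$, put
$$\Theta_1=RL_1p,\qquad\Theta_2=RL_1\Theta_1,\qquad F=p+\kappa\Theta_1+\kappa^2\Theta_2.$$
Since $\nu\varphi^\delta=0$, we have $LF=\kappa^2\mathcal G_\delta p+\kappa^3L_1\Theta_2$. The function $F$ has degree at most $l$, and $L_1\Theta_2$ has degree at most $l+1$.

The condition $b<5a/2$ makes $\sqrt\gamma/\kappa$ polynomially small. By (10) and (11), there is therefore an $\varepsilon>0$ with
$$
\begin{aligned}
\mathbb E\hat F_{k+1}-\mathbb E\hat F_k&=\alpha_k\big(\mathbb E\,\mathcal Gp(X_k)+O(n^{-\varepsilon})\mathbb E\langle X_k\rangle^l\big),\\
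\mathbb E\hat F_k&=\mathbb Ep(X_k)+O(n^{-\varepsilon})\mathbb E\langle X_k\rangle^l.
\end{aligned}\tag{12}
$$
For $p=(1+X^THX)^j$ we have $\mathcal Gp\le-cp+C$. So (12) shows that every moment of $X_n$ is bounded.

Consider the space of polynomials of degree at most $l$ with mean zero under $\mathcal N(0,V_x)$. The operator $\mathcal G$ preserves this space. It is Hurwitz there, since its eigenvalues are nonempty sums of eigenvalues of $-BH$. By (12), the linear functionals $f_k:p\mapsto\mathbb E\hat F_k$ satisfy
$$f_{k+1}=f_k(I+\alpha_k\mathcal G)+O(\alpha_kn^{-\varepsilon}).$$
Hence $f_n\to0$, and all moments of $X_n$ converge to those of $\mathcal N(0,V_x)$.

**Step 3: mixed moments.** Let $F(X,Y)$ be a polynomial with $\nu F\equiv0$. Lemma A.2 gives
$$\mathbb E\hat F_{k+1}-\mathbb E\hat F_k=\gamma_k\big(\mathbb EL_0F(X_k,Y_k)+O(n^{-\varepsilon})\big).$$
The operator $L_0$ is Hurwitz on such polynomials of bounded degree. As in Step 2, $\mathbb EF(X_n,Y_n)\to0$. All mixed moments therefore converge to those of $\mathcal N(0,V_x)\otimes\nu$. This law is determined by its moments, which proves Theorem 2.2. ∎

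## A.3 Proof of Theorem 2.3

### A.3.1 Well-Posedness and Drift

Given the initial state, $X$ is a functional of the path of $Y$ and is bounded on bounded time intervals. Girsanov's theorem removes the drift $-\kappa Q\Lambda X$. This gives weak existence and uniqueness for (2). It also shows that on $[0,T]$ the law of $Y$ is equivalent to that of an Ornstein–Uhlenbeck process, and hence to that of $Y_0+U^{1/2}W$.

For each $t>0$, the norm $N$ is almost surely differentiable at $AY_t$, and $\partial N$ is continuous at such points. Dominated convergence in the Girsanov representation shows that the semigroup $P_t$ of (2) is Feller.

Put $r_t=(X_t^THX_t)^{1/2}$ and $E_t=Y_t-\kappa\Lambda X_t$. Then
$$dE=QE\,dt+\kappa^2\Lambda\varphi(Y)\,dt+U^{1/2}dW.\tag{13}$$
By (F1), for almost every $t$,
$$|\dot r_t|\le C,\qquad \dot r_t\le-c\quad\text{whenever } r_t>C_1|E_t|_*.\tag{14}$$
Thus $\frac d{dt}e^{r}\le-ce^r+Ce^{C_1|E|_*}$. By (13) and convexity of the exponential,
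$$\mathbb Ee^{C_1|E_t|_*}\lesssim\exp(C_1e^{-ct}|E_0|_*)\le1+e^{-ct}e^{C_1|E_0|_*}.$$
The function $\mathcal V=e^r+e^{C_1|E|_*}$ therefore satisfies
$$P_t\mathcal V\le Ce^{-ct}\mathcal V+C.\tag{15}$$

### A.3.2 Irreducibility

**Lemma A.7.** *For every initial state $z$ and every Borel set $D$ of positive Lebesgue measure, $P_T(z,D)>0$ for all large $T$.*

*Proof.* We may take $D$ bounded. By equivalence of laws and Fubini's theorem, it suffices to prove the following claim.

*For each $s>0$ and all large $T$, if $Y$ is any Brownian bridge on $[0,T]$ with covariance $U$, then $\int_0^T\varphi(Y_t)\,dt$ lies with positive probability in any compact $D'\subset\mathbb B(0,s)$ of positive measure.*

Take $T$ with $(T-6)N(u)\ge2s|u|$ for all $u$. Let $\zeta:[0,T]\to[0,1]$ be Lipschitz, equal to $1$ on $[1,T-2]$, and zero at $0$ and on $[T-1,T]$. Let $A^+$ be a right inverse of $A$. Define
$$I^\delta(u)=\int_0^T\varphi^\delta\big(Y_t+\zeta(t)A^+u\big)\,dt,$$
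and define $I(u)$ in the same way with $\varphi$.

Choose $C_2$ such that $\sup_t|Y_t|\le C_2$ with probability at least $1/2$. On that event, (F1) gives $u\cdot I^\delta(u)\ge(T-6)N(u)-C$, uniformly in $\delta\le1$. This exceeds $s|u|$ on a sphere $|u|=s'$ of large fixed radius. By (F3), $I^\delta(\mathbb B(0,s'))$ contains $D'$. The area formula and Cauchy–Schwarz yield
$$
\tfrac14\operatorname{Leb}(D')^2\le\int_{|u|\le s'}\mathbb P(I^\delta(u)\in D')\,du\cdot\int_{|u|\le s'}\mathbb E\,|\nabla I^\delta(u)|^{2d_1}du.\tag{16}
$$

We bound the second factor uniformly in $\delta$. The matrix $A^T\nabla\varphi^\delta$ is the Hessian of a convex function, so $|\nabla\varphi^\delta|\lesssim\operatorname{div}(A^T\varphi^\delta)$. Gaussian integration by parts gives
$$\sup_w\mathbb E|\nabla\varphi^\delta(w+U^{1/2}W_t)|\lesssim t^{-1/2}.$$
Expand the $2d_1$-th power of $\int_0^{T-1}|\nabla\varphi^\delta(Y_t+\zeta(t)A^+u)|\,dt$ over ordered times. For Brownian motion, the Markov property and the last bound give a moment bound independent of $u$ and $\delta$. The bridge has a bounded density with respect to Brownian motion on $[0,T-1]$, so the bound holds for it too.

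For each $u$, $I^\delta(u)\to I(u)$ almost surely. Since $D'$ is closed, (16) and the reverse Fatou lemma give $\mathbb P(I(u)\in D')>0$ for some $u$. By the Cameron–Martin theorem, $I(u)$ and $I(0)$ have equivalent laws. This proves the claim. ∎

By Lemma A.7, every skeleton chain is Lebesgue-irreducible and aperiodic. Apply (F4) to a skeleton for which (15) is a contraction. We obtain a unique invariant law $\pi_\kappa$, which has full support. Moreover, $P_T(z,\cdot)\to\pi_\kappa$ in total variation, uniformly for $z$ in compact sets.

### A.3.3 Convergence of the Iterates

By Lemma A.1, the laws of $(X_n,Y_n)$ form a tight family. Fix $T$. Interpolate the iterates with time steps $\gamma_k$ over the interval of length $T$ that ends at index $n$.

By (5) and summation by parts, the predictable covariance of $\sum_k\sqrt{\gamma_k}M_{k+1}$ converges to $tU$. So this martingale converges to $U^{1/2}W$ by (F5). Equation (7) and Gronwall's inequality give tightness of the paths.

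In any limit, $X$ is Lipschitz, $W$ is a Brownian motion for the joint filtration, and the second equation of (2) holds. By Girsanov's theorem, $Y_t$ has a density for $t>0$. Hence $N$ is differentiable at $AY_t$ for almost every $t$. In a Skorokhod representation, the selected subgradients converge to $\varphi(Y_t)$ at these times. The first equation of (2) follows by dominated convergence.

Every limit point of the laws of $(X_n,Y_n)$ is therefore of the form $\mu_TP_T$, for each $T$, with $\mu_T$ in a fixed tight family. Letting $T\to\infty$ identifies it as $\pi_\kappa$.

### A.3.4 Tails

*Upper bound.* Take a stationary solution on $\mathbb R$. By (13), $|E_t-Z_t|\le C$ for a stationary Ornstein–Uhlenbeck process $Z$.

Suppose $r_0>2s$, and let $-T$ be the last time before $0$ at which $r=s$. This time is finite by ergodicity and full support. By (14), $T\ge cs$, and $|E_t|_*\ge s/C_1$ during a fixed positive fraction of $[-T,0]$. For large $s$, some integer $j\ge cs$ therefore satisfies $\|Z\|_{L^2[-j,0]}\ge cs\sqrt j$.

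This norm has mean $O(\sqrt j)$. The covariance operator of $Z$ on $L^2[-j,0]$ is bounded uniformly in $j$, because the covariance function is integrable. Gaussian concentration bounds the probability for a given $j$ by $e^{-cs^2j}$. Summing over $j\ge cs$ gives the upper bound in (3).

*Lower bound.* Start from any point of the unit ball, which has positive $\pi_\kappa$-measure. Fix $y^\circ$ with $Ay^\circ=Jv$. Let $\tilde{\mathbb P}$ be the path law on $[0,T]$ obtained by changing the drift of $Y$ to $Q(Y-y^\circ)$. Since $|X_t|\lesssim1+t$, we have $\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)\le C_JT^3$ for $T\ge1$. By (F1),
$$0\le N(v)-v\cdot\varphi(Y_t)\le2N(A(Y_t-y^\circ))/J.$$
The time integral of the right side has $\tilde{\mathbb P}$-mean at most $C+CT/J$.

Fix a large $J$. For large $T$, Markov's inequality shows that the event $\{v\cdot X_T\le|v|-\kappa TN(v)/2\}$ has $\tilde{\mathbb P}$-probability at least $1/2$. By the data-processing inequality, its $\mathbb P$-probability is at least $\exp(-2\,\mathrm{KL}-2\ln2)\ge e^{-CT^3}$. Take $T$ proportional to $r$ and use stationarity. ∎

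## A.4 Proof of Theorem 2.4

When $b$ is close to $3a/2$, no expansion of a fixed order in $\kappa$ is accurate enough at scale $n^{-1/2}$. We use symmetry to expand to arbitrary order.

**Step 1: an approximate Poisson solution.** Call a function odd if it changes sign under $(X,Y)\mapsto(-X,-Y)$. The operators $L_1$, $R$ and $\nu$ preserve oddness. By Lemma A.6, for small $\delta$ the operator $\mathcal G_\delta$ has a uniformly bounded inverse on odd polynomials of any fixed degree.

For odd $F\in\mathcal P_0$, set
$$\Theta_0=\mathcal G_\delta^{-1}\nu F,\qquad\Theta_1=RL_1\Theta_0,\qquad\Theta_2=R(L_1\Theta_1-F).$$
Then
$$L(\Theta_0+\kappa\Theta_1+\kappa^2\Theta_2)=\kappa^2F+\kappa^3L_1\Theta_2.$$
The remainder $L_1\Theta_2$ is again an odd element of $\mathcal P_0$, so the construction can be repeated to cancel it.

Start from $F=-X$, coordinate by coordinate. Repeat until the remainder carries a factor $\kappa^J\lesssim\kappa\sqrt\gamma$, which takes finitely many steps. All moments of $X_n$ are bounded, so $\langle X_n\rangle\prec1$. We obtain $\Psi=p(X)+\kappa G$, of the form allowed in (10), such that along the iterates
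$$L\Psi=-\kappa^2X+O_\prec(\kappa\sqrt\gamma),\qquad \nabla_YG=-(BH)^{-1}\nabla\chi^\delta+O_\prec(\kappa+\sqrt\delta).$$

**Step 2: martingale approximation.** On each block $2^j\le k<2^{j+1}$ use $\delta=\sqrt{\gamma_{2^j}}$. Apply Lemma A.2 to $\Psi$ and divide by $\sqrt{\alpha_k}=\kappa_k\sqrt{\gamma_k}$. This gives
$$
x_k=-(BH)^{-1}\nabla\chi^\delta(Y_k)M_{k+1}+M''_{k+1}-\frac{\hat\Psi_{k+1}-\hat\Psi_k}{\sqrt{\alpha_k}}+\epsilon_k.
$$
Here the $M''_k$ are martingale differences whose $L^2$ norms tend to zero. By (10), $\mathbb E|\epsilon_k|\prec\gamma_k+1/(k\sqrt{\alpha_k})$.

Summation by parts on each block bounds the sum of the third term by $O_\prec(\alpha_n^{-1/2})$ in $L^1$. The sum of the $\epsilon_k$ is $O_\prec(n^{1-a}+\alpha_n^{-1/2})$ in $L^1$. Both are $o(\sqrt n)$, because $a>1/2$ and $b-a/2<1$. Hence
$$n^{-1/2}\sum_{k\le n}x_k=-(BH)^{-1}n^{-1/2}\sum_{k\le n}\nabla\chi^\delta(Y_k)M_{k+1}+o_{\mathbb P}(1).\tag{17}$$

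**Step 3: predictable covariance.** Let $F$ be a product of two entries of $\nabla\chi^\delta$. It has order $0$, and $[F]+[\nabla F]\prec1$. By (5) and summation by parts,
$$\frac1n\sum_{k\le n}F(Y_k)\big(\Sigma(z_k,\xi_k)-U\big)\to0\quad\text{in }L^1.$$
Next apply Lemma A.2 and (10) to $\kappa RF$, divide by $\kappa_k\gamma_k$, and sum over blocks. We get
$$\mathbb E\Big|\frac1n\sum_{k\le n}(F(Y_k)-\nu F)\Big|\prec\kappa_n+\sqrt{\gamma_n}+(n\gamma_n)^{-1/2}+(n\kappa_n\gamma_n)^{-1}.$$
Each term on the right is polynomially small.

By Lemma A.6(iii), the predictable covariance of $n^{-1/2}\sum_k\nabla\chi^\delta(Y_k)M_{k+1}$ thus converges to $\Gamma$. The unnormalized summands have fourth moments $n^{o(1)}$, so (F5) applies to (17). The strict inequality also follows from Lemma A.6(iii). ∎

## A.5 Performance Ordering for Signum

*Proof of Proposition 3.1.* Here $\operatorname{Cov}(Z_0,Z_t)=e^{-|t|}U/2$. The matrix $B$ is diagonal, and $B_{ii}$ is twice the density of $\mathcal N(0,\sigma_i^2/2)$ at zero. The arcsine law gives
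$$\mathbb E[\operatorname{sign}Z_0^i\operatorname{sign}Z_t^j]=\tfrac2\pi\arcsin(\rho_{ij}e^{-|t|}).$$
Integrating in $t$ gives $\Gamma$, and then $\bar V$. Multiplying the Lyapunov equation by $B^{-1}$ and taking traces gives $2\operatorname{tr}(HV_x)=\operatorname{tr}(B^{-1}\Gamma)$. ∎

*Proof of Proposition 3.2.* On $\{\pm1\}^2$, let the first coordinate be a symmetric two-state chain with autocorrelation $q\in[0,1)$. Resample the second coordinate independently and uniformly at each step. This chain is reversible for the uniform law. Its eigenfunctions $1,\xi^1,\xi^2,\xi^1\xi^2$ have eigenvalues $1,q,0,0$.

For any test function $G$, its sampling covariance exceeds that of the i.i.d. chain ($q=0$) by
$$\frac{2q}{1-q}\,\mathbb E[\xi^1G]\,\mathbb E[\xi^1G]^T.$$
So the i.i.d. chain is more efficient.

Take $g(x,\xi)=Hx+(\xi^2+s\xi^1,\ \xi^2-s\xi^1)^T$ with $s>0$. Let $H$ have eigenvalue $1$ on $(1,1)$ and eigenvalue $J$ on $(1,-1)$. Assumptions A2–A4 hold, and Lemma 2.1 gives A5.

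With $t=s^2(1+q)/(1-q)$, we have $\sigma_i^2=1+t$ and $\rho_{12}=\rho=(1-t)/(1+t)$. All the matrices commute. As $J\to\infty$,
$$\operatorname{tr}V_x\to\sqrt{(1+t)/\pi}\,\big(\psi(1)+\psi(\rho)\big),\qquad \operatorname{tr}\bar V\to(1+t)\big(\psi(1)+\psi(\rho)\big).$$

For (i), take $s=1$. The first limit is a positive constant for $q=0$. Since $\psi$ is odd and $\psi'\le\pi/2$, we have $\psi(1)+\psi(\rho)\le\pi/(1+t)$. The first limit therefore tends to zero as $q\to1$.

For (ii), let $s\to0$. The second limit tends to $2\psi(1)$ for $q=0$. Choosing $q$ so that $t=1/3$ gives instead $\frac43(\psi(1)+\psi(\frac12))$. This is smaller than $2\psi(1)$, because $\psi(0)=0$ and $\psi$ is strictly convex on $[0,1]$.

In both cases, fix $s$ and $q$ first and then take $J$ large. ∎

## A.6 Useful Theoretical Results

**(F1)** If $p\in\partial N(w)$, then $N(v)-2N(w-v)\le p\cdot v\le N(v)$ for all $v$. This follows from $p\cdot w=N(w)$, $p\cdot u\le N(u)$ and the triangle inequality.

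**(F2)** (Sobolev embedding.) For smooth $G$ on $\mathbb R^d$,
$$\sup_{\mathbb B(w,\delta)}|G|\le C_d\sum_{j=0}^d\delta^{j-d}\int_{\mathbb B(w,2\delta)}|\nabla^jG|.$$

**(F3)** (A corollary of Brouwer's theorem.) If $I$ is continuous on the closed ball $\mathbb B(0,s')$ and $u\cdot I(u)>s|u|$ on its boundary, then the image of $I$ contains $\mathbb B(0,s)$.

**(F4)** (Meyn and Tweedie, 2009, Proposition 6.2.8 and Theorem 15.0.1.) Let $P$ be a Feller, Lebesgue-irreducible, aperiodic kernel on a Euclidean space. Suppose $P\mathcal V\le q\mathcal V+C$, where $q<1$ and $\mathcal V\ge1$ is continuous with compact sublevel sets. Then $P$ has a unique invariant law $\pi$, which dominates Lebesgue measure, and $\|P^n(z,\cdot)-\pi\|_{TV}\le C\mathcal V(z)e^{-cn}$.

**(F5)** (Martingale CLT; Hall and Heyde, 1980, Chapters 3–4.) Suppose the fourth moments in a row of a martingale difference array have a sum tending to zero. If its predictable covariance converges in probability to a constant $V$, then the row sums converge in law to $\mathcal N(0,V)$. If the predictable covariance at each time $t$ converges in probability to $tV$, then the partial-sum process converges in law to $V^{1/2}W$.
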